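# Nyström Method vs Arbitrary Features: Optimal Rates on Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Li, Mahdavi, Jin and Zhou showed that, under a large eigengap, the Nyström method with $m$ landmarks adds an error of $\widetilde O(1/m)$ to kernel learning. Later work obtained $\widetilde O(m^{-p})$ for eigenvalues that decay as $k^{-p}$. We show that for Lipschitz losses the eigenvalues do not determine the best rate, and we give a landmark rule that attains it. If any family of $k$ features, or of $k$-bit models, has additional error $O(k^{-\beta})$ on a given input distribution, then our Nyström method has additional error $O(m^{-\beta})$ on that distribution. No logarithm is lost, and the rule has no parameter other than $m$. For the RBF kernel on data in $\mathbb R^d$ with tail exponent $\nu$, the spectral exponent $1+\nu/d$ improves to the optimal $1+2\nu/d$. We also give a distribution on which uniform sampling, ridge leverage score sampling and exact eigenfunctions are all polynomially slower.

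## 1 Introduction

Training a kernel machine on $N$ examples involves an $N\times N$ matrix, which is too large for many data sets. A common remedy is to search for the predictor in a small space of functions. *Random Fourier features* [18] span this space by random sinusoids. *The Nyström method* [22] spans it by kernel functions centered at $m$ training examples, called landmarks. We ask how much accuracy the Nyström method must give up, and whether another representation of the same size can do better.

Yang et al. [23] studied this question for convex Lipschitz losses. They assume that the normalized kernel matrix has an eigengap of constant size, followed by eigenvalues of order $1/m$. Their Theorem 1 bounds the regularized excess risk $\Lambda$ of the Nyström solution $f_m^*$ by that of the full solution $f_N^*$:
$$\Lambda(f_m^*)\le 3\Lambda(f_N^*)+\frac1\lambda\,\widetilde O\Big(\epsilon^2+\frac1m\Big).\tag{1}$$
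Here $\lambda$ is the regularization parameter and $\epsilon^2\ge 6\ln N/N$. Their comparison with random Fourier features sets (1) against an $O(m^{-1/2})$ upper bound for that method.

Subsequent work replaced the eigengap by the effective dimension and introduced sampling by ridge leverage scores [3, 1, 19, 17]. Random features have a parallel theory [4, 16]. The closest result to ours is due to Della Vecchia et al. [8], who treat convex Lipschitz losses. When the eigenvalues decay as $k^{-p}$, they preserve the learning rate $N^{-1/2}$ with $\widetilde O(N^{1/p})$ landmarks. This corresponds to an additional error of $\widetilde O(m^{-p})$. For approximation in $L_2$, Dolbeault, Krieg and Ullrich [11] proved that there are points attaining the corresponding rate without logarithms. These bounds are spectral, and so they measure approximation in $L_2$. A Lipschitz loss only requires approximation in $L_1$, which can be much easier.

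**Contributions** We choose landmarks with probability proportional to their unsquared distance from the span of earlier landmarks. We bound the resulting excess risk by the $L_1$ entropy numbers of the unit ball of the kernel space. The bound needs no eigengap and is never of larger order than (1). We then show that every competing representation is limited by the same entropy numbers. Hence the Nyström method attains, on each distribution, every polynomial rate attained by random Fourier features or by any other features. Worked examples show polynomial gains over both the spectral bounds and the sampling rules behind them.

## 2 A Unified Framework for Comparing Representations

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_N,y_N)$ be i.i.d. examples with input distribution $P$. Let $\kappa$ be a measurable kernel with $\kappa(\mathbf x,\mathbf x)\le1$. Its reproducing kernel Hilbert space $\mathcal H$ is assumed separable, with norm $\|\cdot\|$ and unit ball $\mathbb B$. We write $\phi(\mathbf x)=\kappa(\mathbf x,\cdot)$, $\phi_i=\phi(\mathbf x_i)$ and $\|h\|_1=\mathrm E|h(\mathbf x)|$. The eigenvalues of $L=\mathrm E[\phi(\mathbf x)\otimes\phi(\mathbf x)]$ are $\mu_1\ge\mu_2\ge\cdots$.

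The loss $\ell(z,y)$ is convex and $C$-Lipschitz in $z$, with $\mathrm E|\ell(0,y)|<\infty$. For $\lambda>0$, define
$$R(h)=\mathrm E\,\ell(h(\mathbf x),y),\qquad F(f)=\frac\lambda2\|f\|^2+R(f),\qquad F_N(f)=\frac\lambda2\|f\|^2+\frac1N\sum_{i=1}^N\ell(f(\mathbf x_i),y_i).$$
Let $f^*$ and $f_N^*$ minimize $F$ and $F_N$ over $\mathcal H$.

**Competing Representations** A *scheme* is a sequence of random sets $\mathcal W_1,\mathcal W_2,\ldots\subset L_1(P)$ of one of two kinds.

- In a *linear* scheme, $\mathcal W_k$ is a linear space of dimension at most $k$. Examples are eigenfunctions, and random Fourier features with any frequency distribution.
- In a *finite* scheme, $\mathcal W_k$ has at most $2^k$ elements. This covers all models stored in $k$ bits, including nonlinear models whose bits are fitted to the labels.

The law of $\mathcal W_k$ may depend on $\kappa$, $P$ and $\lambda$, but not on the labels. We say that the scheme has *additional error* $\eta_k>0$ if, for the absolute loss, every $k$, and every fixed labeling $y=g(\mathbf x)$ with $g\in\mathcal H$,
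$$\Pr\Big(\text{some }h\in\mathcal W_k\text{ satisfies }R(h)\le F(f^*)+\frac{\eta_k}{\lambda}\Big)\ge\frac12.\tag{2}$$
This definition favors the competitor. It faces one loss and noiseless labels, pays no regularization, and may select $h$ with full knowledge of the distribution. The next proposition relates (2) to approximation in $L_1$. Proofs not given in the main text are in the supplementary material.

**Proposition 1** *(i) Suppose every $f\in\mathbb B$ is within $L_1$ distance $\varepsilon$ of a finite-dimensional space $\mathcal W$. Then, for any labels, some $h\in\mathcal W$ satisfies $R(h)\le F(f^*)+C^2\varepsilon^2/(2\lambda)$.*

*(ii) Suppose a scheme has additional error $\eta_k$. Then each fixed $f\in\mathbb B$ is, with probability at least $1/2$, within $L_1$ distance $\frac32\sqrt{\eta_k}$ of an element of $(\lambda/\sqrt{\eta_k})\,\mathcal W_k$.*

**The Nyström Method with Distance Sampling** Let $m=2n$ and $V_0=\{0\}$. Given a subspace $V_t\subset\mathcal H$, put
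$$D_t(i)=\operatorname{dist}(\phi_i,V_t),\qquad \tau_t=\frac1N\sum_{i=1}^N D_t(i).$$
We choose the landmarks in two phases.

1. For $t=0,\dots,n-1$, draw an index $i$ with probability $D_t(i)/(N\tau_t)$, and set $V_{t+1}=V_t+\operatorname{span}(\phi_i)$.
2. Draw $n$ further indices independently, with probabilities $D_n(i)/(N\tau_n)$.

If some $\tau_t$ is zero, we stop and set all later $\tau$'s to zero. Let $V$ be the span of all chosen $\phi_i$, and let
$$f_m^*=\arg\min_{f\in V}F_N(f).$$
This is the usual Nyström machine, with a different choice of landmarks. The numbers $D_t(i)^2$ form the residual diagonal of a pivoted Cholesky factorization. The procedure therefore uses at most $N(m+1)$ kernel evaluations and $O(Nm^2)$ arithmetic operations, the same order as forming ordinary Nyström features.

To see why the distances are not squared, consider a cluster of probability $q$ on which a function is approximated with error one. It contributes $\sqrt q$ to the $L_2$ error but only $q$ to the $L_1$ error. A rule designed for $L_2$ can therefore spend too many landmarks on rare clusters.

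Adaptive sampling itself is not new. Squared distances are used in [10] and in randomly pivoted Cholesky [7]. Deshpande and Varadarajan [9] use general powers, including the first, for subspace approximation. To our knowledge, the entropy bound and the optimality statement below are new.

## 3 Main Theoretical Result

As in [23], the excess risk is $\Lambda(f)=F(f)-F(f^*)$. The entropy number $e_k$ is the infimum of all $\varepsilon$ such that $\mathbb B$ is covered by $2^k$ balls of radius $\varepsilon$ in $L_1(P)$. Define
$$S_k=\sum_{l\ge0}\sqrt{2^lk}\;e_{2^lk},\qquad \Gamma_m=\min\Big\{1,\ \inf_{k\ge1}16^{k/m}S_k\Big\}.$$
The algorithm does not use these quantities.

**Theorem 1** *Let $m$ be even, $\lambda>0$ and $\exp(-m)\le\delta\le1/3$. With probability at least $1-3\delta$,*
$$\Lambda(f_m^*)\le\frac{c\,C^2\ln(1/\delta)}{\lambda}\Big(\frac1N+\frac{\Gamma_m^2}{m}\Big),$$
*where $c$ is a numerical constant.*

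The hypotheses of (1) force $m\ge3\ln N$, so $\delta=N^{-3}$ is allowed in that setting. Since $\Gamma_m\le1$, Theorem 1 gives the guarantee (1) for every kernel and distribution, without the term $3\Lambda(f_N^*)$. The next theorem shows that the factor $\Gamma_m^2$ yields the best possible rate.

**Theorem 2** *Fix $\kappa$ and $P$. Suppose that, for some $\lambda>0$, a linear or finite scheme has additional error $\eta_k$. Let $b\ge1$.*

*(a) If $\eta_k\le bk^{-\beta}$ for all $k$, where $\beta>0$, then $\Gamma_m^2/m\le c_\beta\,b\,m^{-\beta}$ for all $m$. The constant $c_\beta$ depends only on $\beta$.*

*(b) If $\eta_k\le b\exp(-k^a/b)$ for all $k$, where $a>0$, then $\Gamma_m^2/m\le b'\exp(-m^a/b')$ for all $m$. The constant $b'$ depends only on $a$ and $b$.*

Theorem 2 refers to the actual performance of the competitor on the given $P$. It therefore applies to any future improvement of random Fourier features as well.

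It also recovers the spectral rate. If $h$ is orthogonal to the top $k$ eigenfunctions of $L$, then $\|h\|_1\le\sqrt{\mu_{k+1}}\|h\|$. By Proposition 1(i), the decay $\mu_k=O(k^{-p})$ allows $\beta=p$, with no logarithmic factor. Section 5 shows that $\beta$ can be as large as $2p-1$.

The number of landmarks follows directly. For any $\bar f\in\mathcal H$,
$$R(f_m^*)\le R(\bar f)+\frac\lambda2\|\bar f\|^2+\Lambda(f_m^*).$$
In case (a), the choices $\lambda=N^{-1/2}$ and $m\asymp N^{1/\beta}$ give $R(f_m^*)-R(\bar f)=O(N^{-1/2})$ at any fixed confidence level.

## 4 Analysis

We pass from the excess risk to an $L_1$ radius, then to the mean distance $\tau_n$, then to a random volume, and finally to entropy numbers. The radius is
$$\rho(V)=\sup\Big\{\frac1N\sum_{i=1}^N|h(\mathbf x_i)|:\ h\perp V,\ \|h\|\le1\Big\}.$$
Its square takes the place of the normalized spectral error used in [23].

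**Theorem 3** *For $\delta\le1/3$, with probability at least $1-\delta$,*
$$\Lambda(f_m^*)\le\frac{C^2}{\lambda}\Big(\rho(V)^2+\frac{c\ln(1/\delta)}{N}\Big),$$
*where $c$ is a numerical constant.*

The second phase makes this radius smaller than $\tau_n$ by a factor of order $\sqrt n$. The argument adapts the symmetrization proof of the $M^*$ bound, as presented in [21].

**Theorem 4** *With probability at least $1-\delta$,*
$$\rho(V)\le\frac{\tau_n}{\sqrt n}\Big(2+\sqrt{\tfrac12\ln(1/\delta)}\Big).$$

To analyze the first phase, let $\mathbf x_1',\dots,\mathbf x_n'$ be independent draws from $P$, and set
$$Z_n=\mathrm E\sqrt{\det[\kappa(\mathbf x_i',\mathbf x_j')]_{i,j\le n}}.$$
This is the expected volume spanned by $n$ random feature vectors. The connection between adaptive sampling and volumes goes back to [10, 9].

**Theorem 5** *We have $\mathrm E[\tau_n^{\,n}]\le Z_n$.*

The main step bounds this volume by entropy numbers. We compare $Z_n$ with the probability that a Gaussian function has small $L_1$ norm. We then estimate that probability by the method of Kuelbs and Li [12] and Li and Linde [14]. Volumes have also been used to derive entropy bounds for deterministic greedy algorithms [15].

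**Theorem 6** *For all integers $n,k\ge1$, we have $Z_n^{1/n}\le12\cdot4^{(k+1)/n}S_k$.*

We can now prove Theorem 1. By Theorem 5 and Markov's inequality, $\tau_n\le\delta^{-1/n}Z_n^{1/n}$ with probability at least $1-\delta$. We have $\delta^{-1/n}\le\exp(2)$ and $4^{(k+1)/n}\le4\cdot16^{k/m}$. Since also $\tau_n\le1$, Theorem 6 gives $\tau_n\le355\,\Gamma_m$ on this event. Theorems 3 and 4 and a union bound complete the proof.

**Remark** The proof of Theorem 4 also applies to $n$ independent uniform landmarks, with $\tau_n$ replaced by $1$. So the rate $1/m$ needs no eigengap for uniform sampling either. Up to a logarithm, this already follows from [19]. The role of distance sampling is to gain the factor $\Gamma_m^2$.

For Theorem 2, we need to know that a successful scheme forces small entropy numbers. The following is a version of Carl's inequality [6] for random spaces, proved by his dyadic argument.

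**Theorem 7** *In case (a) of Theorem 2, $e_k\le c_\beta\sqrt b\,k^{-\beta/2}$. In case (b), $e_k\le b_1\exp(-k^\theta/b_1)$, where $\theta=a/(1+a)$ and $b_1$ depends only on $a$ and $b$.*

Theorem 2(a) follows from $\Gamma_m\le1$ when $\beta\le1$. When $\beta>1$, summing a geometric series gives
$$\Gamma_m\le16S_m\le c_\beta\sqrt b\,m^{(1-\beta)/2}.$$
In case (b), we have $S_k\le b_2\exp(-k^\theta/(2b_1))$ for some $b_2=b_2(a,b)$. The choice $k=\lceil\zeta m^{1+a}\rceil$ gives
$$\Gamma_m\le16\,b_2\exp\Big(\Big(3\zeta-\frac{\zeta^\theta}{2b_1}\Big)m^a\Big).$$
Since $\theta<1$, the coefficient of $m^a$ is negative for small $\zeta>0$. This proves Theorem 2.

## 5 Case Studies

We examine three examples analytically. The first uses the RBF kernel $\kappa(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|_2^2/(2\sigma^2))$, which is the focus of [23].

**Proposition 2** *Let $\kappa$ be the RBF kernel on $\mathbb R^d$, and suppose $P(\|\mathbf x\|_2>t)=O(t^{-\nu})$ for some $\nu>0$. Then*
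$$\Gamma_m^2/m=O\big(m^{-(1+2\nu/d)}\big).$$
*For the Student distribution with $\nu$ degrees of freedom, no scheme has a larger exponent, and $\mu_k=\Omega(k^{-(1+\nu/d)})$.*

For Cauchy data on the line, the learning rate $N^{-1/2}$ is thus attained with $O(N^{1/3})$ landmarks. The spectral bounds require order $N^{1/2}$.

The second example shows that a better analysis of the standard choices would not suffice. By *ridge leverage sampling* we mean independent draws whose $P$-density is proportional to $\langle\phi(\mathbf x),(L+\alpha I)^{-1}\phi(\mathbf x)\rangle$. The ridge $\alpha\in(0,1]$ may depend on $m$.

**Proposition 3** *There are a kernel and an input distribution for which Table 1 holds. Each lower bound is on $\mathrm E\min_f\Lambda(f)$, with the minimum over the method's subspace, for the hinge loss with $\lambda=1$. The labeling may depend on the method and on $m$, but is fixed before sampling.*

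Table 1: Additional error on the distribution of Proposition 3.

| Method | Additional error |
|---|---|
| Uniform landmarks | $\Omega(m^{-3/2})$ |
| Top $m$ eigenfunctions of $L$ | $\Omega(m^{-2})$ |
| Ridge leverage sampling, any $\alpha\in(0,1]$ | $\Omega(m^{-12/5})$ |
| Distance sampling | $\Gamma_m^2/m=O(m^{-3})$ |

The third example shows a limit on what landmarks taken from the data can achieve.

**Proposition 4** *Let $P$ be uniform on $D\ge2m$ equidistant points with pairwise RBF kernel value $1/2$. Then $\mu_1>1/2$, $\mu_2=1/(2D)$ and $e_m\le(2D)^{-1/2}+2^{-m}$. For the hinge loss with $y\equiv1$ and $\lambda=1$, every $f$ spanned by $m$ of these points has $\Lambda(f)\ge1/(16(m+1))$.*

An eigengap alone therefore gives nothing better than $1/m$. Letting $D$ grow also shows that $\Gamma_m^2/m$ cannot be replaced by $e_m^2$ in Theorem 1. Some dependence on the later entropy numbers is necessary.

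## 6 Conclusion and Discussion

For Lipschitz losses, the Nyström method with distance sampling attains every polynomial rate available to any feature map on the same input distribution. It needs no knowledge of that rate and has the same order of cost as the ordinary Nyström method.

The optimality concerns rates, in the worst case over labels. At one fixed size, or for one particular labeling, other features can be better. The result also relies on non-uniform landmarks, which Proposition 3 shows to be necessary. Our first phase is sequential, and we do not know whether a constant number of sampling rounds can give the same guarantee.

## Supplementary Material

### A Proof of Proposition 1

(i) Choose $h\in\mathcal W$ with $\|h-f^*\|_1\le\varepsilon\|f^*\|$. Then
$$R(h)\le F(f^*)+C\varepsilon\|f^*\|-\frac\lambda2\|f^*\|^2\le F(f^*)+\frac{C^2\varepsilon^2}{2\lambda}.$$

(ii) Put $t=\sqrt{\eta_k}/\lambda$ and use the labels $y=tf(\mathbf x)$. Then $F(f^*)\le F(tf)\le\eta_k/(2\lambda)$. The function $h$ in (2) satisfies $\|h-tf\|_1=R(h)\le3\eta_k/(2\lambda)$. Divide by $t$. ∎

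### B Proof of Theorem 3

Write $f_N^*=v+h$ with $v\in V$ and $h\perp V$. Since $\|v\|^2=\|f_N^*\|^2-\|h\|^2$,
$$F_N(f_m^*)-F_N(f_N^*)\le F_N(v)-F_N(f_N^*)\le C\rho(V)\|h\|-\frac\lambda2\|h\|^2\le\frac{C^2\rho(V)^2}{2\lambda}.$$

We use Theorem 1 of [20]. For a convex $C$-Lipschitz loss, features of norm at most one and the regularizer $\frac\lambda2\|\cdot\|^2$, it gives the following. With probability at least $1-\delta$, simultaneously for all $f\in\mathcal H$,
$$F(f)-F(f^*)\le2\big(F_N(f)-F_N(f_N^*)\big)+\frac{c\,C^2(1+\ln(1/\delta))}{\lambda N},$$
where $c$ is numerical. Since this holds for all $f$, it applies to $f_m^*$ although $V$ depends on the data. ∎

### C Proof of Theorem 4

Condition on the data and the first phase. If $\tau_n=0$, then $\rho(V)=0$. Otherwise, for each $i$ with $D_n(i)>0$, let $z_i$ be the projection of $\phi_i$ onto $V_n^\perp$, normalized to length one. Let $I,I_1,\dots,I_n$ be independent with the law of the second phase, where $I_1,\dots,I_n$ are the indices drawn.

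If $h\perp V$, then $h(\mathbf x_i)=D_n(i)\langle h,z_i\rangle$ when $D_n(i)>0$, and $h(\mathbf x_i)=0$ otherwise. Moreover, $\langle h,z_{I_j}\rangle=0$ for all $j$. Hence $\rho(V)\le\tau_nU$, where
$$U=\sup_{h\in\mathbb B}\Big(\mathrm E|\langle h,z_I\rangle|-\frac1n\sum_{j=1}^n|\langle h,z_{I_j}\rangle|\Big).$$
Let $\xi_j$ be independent uniform signs. Symmetrization and the contraction inequality [13] give
$$\mathrm EU\le\frac2n\,\mathrm E\sup_{h\in\mathbb B}\sum_j\xi_j|\langle h,z_{I_j}\rangle|\le\frac2n\,\mathrm E\Big\|\sum_j\xi_jz_{I_j}\Big\|\le\frac2{\sqrt n}.$$
Changing one index changes $U$ by at most $1/n$. By the bounded differences inequality, $U\le\mathrm EU+\sqrt{\ln(1/\delta)/(2n)}$ with probability at least $1-\delta$. ∎

### D Proof of Theorem 5

Let $\operatorname{vol}(v_1,\dots,v_n)$ be the square root of the Gram determinant. It equals the product of the distances from each $v_t$ to the span of its predecessors. Given the data, the first phase therefore draws a sequence $(i_1,\dots,i_n)$ of positive volume with probability
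$$\frac{\operatorname{vol}(\phi_{i_1},\dots,\phi_{i_n})}{N^n\,\tau_0\cdots\tau_{n-1}},$$
where the $\tau_t$ are evaluated along that sequence. If the phase stops before $n$ draws, then $\tau_0\cdots\tau_{n-1}=0$. It follows that
$$\mathrm E[\tau_0\cdots\tau_{n-1}\mid\text{data}]=\frac1{N^n}\sum_{i_1,\dots,i_n}\operatorname{vol}(\phi_{i_1},\dots,\phi_{i_n}).$$
Terms with a repeated index vanish, and every other term has expectation $Z_n$. Finally, $\tau_t$ is non-increasing, so $\tau_n^{\,n}\le\tau_0\cdots\tau_{n-1}$. ∎

### E Proof of Theorem 6

Let $\mathcal H_D$ be spanned by the first $D$ vectors of an orthonormal basis of $\mathcal H$. If we project the feature vectors onto $\mathcal H_D$, their expected volume tends to $Z_n$ as $D$ increases, by dominated convergence. It suffices to prove the bound for each fixed $D$.

Let $\gamma$ be the standard Gaussian measure on $\mathcal H_D$, and put
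$$\mathbb B_D=\mathbb B\cap\mathcal H_D,\qquad A(s)=\{v\in\mathcal H_D:\|v\|_1\le s\}.$$
Let $s_k$ be the smallest $s\ge0$ with $\gamma(A(s))\ge2^{-k-1}$. Since $A(s)\supset s\mathbb B_D$, we have $s_k\to0$.

*Step 1: the expected volume is at most $4^{k+1}(3s_k)^n$.* Fix $\mathbf x_1',\dots,\mathbf x_n'$. Let $d_1,\dots,d_n$ be the successive Gram–Schmidt distances of the projected feature vectors, and suppose their product $\mathrm{vol}$ is positive. For $v\sim\gamma$, put $Y=\prod_{t=1}^n|v(\mathbf x_t')|$.

Given the earlier values, $v(\mathbf x_t')$ is Gaussian with variance $d_t^2$. Let $g$ be standard normal. For every $r>0$, the probability $\Pr(|u+d_tg|\le r)$ is largest at $u=0$. Hence, for every $u\in\mathbb R$,
$$\mathrm E|u+d_tg|^{-1/2}\le d_t^{-1/2}\,\mathrm E|g|^{-1/2}\le(3/d_t)^{1/2}.$$
Here we used $\mathrm E|g|^{-1/2}=2^{-1/4}\pi^{-1/2}\int_0^\infty t^{-3/4}\exp(-t)\,dt=1.720\ldots<\sqrt3$. Successive conditioning gives $\mathrm E\,Y^{-1/2}\le(3^n/\mathrm{vol})^{1/2}$.

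Let $A=A(s_k)$. By Jensen's inequality,
$$\mathrm E[Y\mid v\in A]\ge\big(\mathrm E[Y^{-1/2}\mid v\in A]\big)^{-2}\ge\gamma(A)^2\,3^{-n}\,\mathrm{vol}.$$
The resulting bound on $\mathrm{vol}$ is trivial when $\mathrm{vol}=0$. Now average over the independent points $\mathbf x_t'$. The set $A$ does not depend on them, so the left side becomes $\mathrm E[\|v\|_1^n\mid v\in A]\le s_k^n$. Since $\gamma(A)^{-2}\le4^{k+1}$, Step 1 follows.

*Step 2: $s_k\le4S_k$.* We use two classical results, where $\Phi$ is the standard normal distribution function.

- Gaussian isoperimetry [5]: $\gamma(A+t\mathbb B_D)\ge\Phi(\Phi^{-1}(\gamma(A))+t)$ for closed $A$ and $t\ge0$.
- Anderson's inequality [2]: $\gamma(v+A)\le\gamma(A)$ for every $v$ and every symmetric convex set $A$.

We have $\gamma(A(s_{2k}))\ge2^{-2k-1}\ge\frac12\exp(-2k)\ge\Phi(-2\sqrt k)$. Isoperimetry therefore gives
$$\gamma\big(A(s_{2k})+2\sqrt k\,\mathbb B_D\big)\ge\frac12.$$
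Let $\varepsilon>e_k$, and cover $\mathbb B$ by $2^k$ balls of $L_1$ radius $\varepsilon$. By choosing a point of $\mathbb B_D$ in each ball that meets it, we cover $\mathbb B_D$ by at most $2^k$ translates of $A(2\varepsilon)$. The set in the last display is then covered by at most $2^k$ translates of $A(s_{2k}+4\sqrt k\,\varepsilon)$.

By Anderson's inequality, $\gamma(A(s_{2k}+4\sqrt k\,\varepsilon))\ge2^{-k-1}$. Letting $\varepsilon\downarrow e_k$ gives
$$s_k\le s_{2k}+4\sqrt k\,e_k.$$
Iterating this inequality and using $s_{2^lk}\to0$ proves Step 2. The two steps together prove the theorem. ∎

### F Proof of Theorem 7

We use two covering facts.

*Fact 1.* For $0<\omega\le1$, a ball of radius $r$ in a $D$-dimensional normed space has an $\omega r$-net with at most $(3/\omega)^D$ points. This is the standard volume bound.

*Fact 2.* Suppose a random set of at most $M$ functions comes within $L_1$ distance $\varepsilon$ of each fixed $f\in\mathbb B$ with probability at least $q$. Then $\mathbb B$ is covered by at most $M/q$ balls of radius $2\varepsilon$.

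To prove Fact 2, take $J$ points of $\mathbb B$ at pairwise distances greater than $2\varepsilon$. Each function is within $\varepsilon$ of at most one of them. Taking the expected number of points that are approximated gives $qJ\le M$. A maximal such family provides the cover.

For a finite scheme, Proposition 1(ii) and Fact 2 give $e_{k+1}\le3\sqrt{\eta_k}$. Together with $e_k\le1$, this implies both claims. Now let the scheme be linear, so that the rescaling in Proposition 1(ii) has no effect.

(a) Put $s=\beta/2$ and $B=\frac32\sqrt b$, and fix an integer $J\ge0$. Draw the spaces $W_l=\mathcal W_{2^l}$ independently for $l=0,\dots,J$, and set $W_{-1}=\{0\}$.

Fix $f\in\mathbb B$. With probability at least $2^{-J-1}$, there are $f_l\in W_l$ with $\|f-f_l\|_1\le B2^{-ls}$ for all $0\le l\le J$. The same inequality holds for $l=-1$ with $f_{-1}=0$. Thus $f_l-f_{l-1}$ lies in the ball of radius $r_l=2^{1+s}B2^{-ls}$ in $W_l+W_{l-1}$. This space has dimension at most $2^{l+1}$.

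Take an $\omega_lr_l$-net of this ball, with $\omega_l=2^{-(s+1)(J-l)}$. Form all sums with one term from each net. By Fact 1, the base-two logarithm of the number of sums is at most
$$\sum_{l=0}^J2^{l+1}\big(2+(s+1)(J-l)\big)\le c_s2^J.$$
On the event above, the distance from $f$ to one of these sums is at most
$$B2^{-Js}+\sum_{l=0}^J\omega_lr_l\le(1+2^{2+s})B2^{-Js}.$$
Fact 2 gives $e_k\le2(1+2^{2+s})B2^{-Js}$ whenever $k\ge c_s2^J+J+1$. Choose the largest admissible $J$, and use $e_k\le1$ if there is none. This proves (a).

(b) Fix $D\ge1$ and put $j=\lceil D^a\rceil$. The approximant in $\mathcal W_D$ given by Proposition 1(ii) has $L_1$ norm at most $\frac52\sqrt b$. Apply Fact 1 to this ball with $\omega=2^{-j}$, and then apply Fact 2. We obtain
$$e_{(j+2)D+1}\le3\sqrt{\eta_D}+5\sqrt b\,2^{-j}.$$
The index is at most $5D^{1+a}$. The choice $D=\lfloor(k/5)^{1/(1+a)}\rfloor$ proves (b) for $k\ge5$, and $e_k\le1$ covers smaller $k$. ∎

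### G Proof of Proposition 2

Put $p=1+\nu/d$. Constants may depend on $d$, $\nu$, $\sigma$ and the constant in the tail bound.

*Upper bound.* Partition $\mathbb R^d$ into unit cubes. List those of positive probability as $Q_1,Q_2,\dots$, with probabilities $q_1\ge q_2\ge\cdots$. For large $j$, a centered ball of radius $cj^{1/d}$ meets at most $j$ cubes. At least $j$ of the $2j$ heaviest cubes lie outside it, so $jq_{2j}=O(j^{-\nu/d})$. Hence $q_j=O(j^{-p})$.

Fix an integer $s\ge d/2+2dp$. The Fourier transform of the kernel decays faster than any power, so $\mathcal H$ embeds continuously in the Sobolev space $W_2^s(\mathbb R^d)$. For $f\in\mathbb B$, the numbers $t_j=\|f\|_{W_2^s(Q_j)}$ therefore satisfy $\sum_jt_j^2=O(1)$.

For $j\le k$, split $Q_j$ into $n_j^d$ equal subcubes, where $n_j=\lceil(k/j)^{1/(2d)}\rceil$. Let $\mathcal W$ consist of the functions that are polynomials of degree less than $s$ on each subcube and vanish elsewhere. Its dimension is $O(\sum_{j\le k}\sqrt{k/j})=O(k)$.

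By the Sobolev embedding and the Bramble–Hilbert lemma, some $h\in\mathcal W$ satisfies
$$\sup_{Q_j}|f-h|\le c\,n_j^{-(s-d/2)}t_j\le c\,(j/k)^p\,t_j\qquad(j\le k).$$
For $j>k$, we have $\sup_{Q_j}|f|\le ct_j$. The Cauchy–Schwarz inequality now gives
$$\|f-h\|_1\le c\sum_j\max(j,k)^{-p}\,t_j=O(k^{1/2-p}).$$
Proposition 1(i) and Theorem 2(a) apply with $\beta=2p-1=1+2\nu/d$.

*Lower bounds.* Choose $k$ points $\mathbf z_i$ of a cubic lattice, all within distance $O(k^{1/d})$ of the origin. Take the lattice spacing to be a sufficiently large constant multiple of $\sigma$. For $\|\mathbf u\|_2\le\sigma$, the matrix $[\kappa(\mathbf z_i+\mathbf u,\mathbf z_j)]_{ij}$ then has diagonal entries at least $\exp(-1/2)$. Its off-diagonal row and column sums are at most $1/4$.

For $f=\sum_j\alpha_j\phi(\mathbf z_j)$, it follows that $\|f\|^2\le2\sum_j\alpha_j^2$ and
$$\sum_i|f(\mathbf z_i+\mathbf u)|^r\ge c\sum_j|\alpha_j|^r\qquad(r=1,2).$$
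The Student density is at least $ck^{-p}$ on the disjoint balls of radius $\sigma$ around the $\mathbf z_i$. Integrating over $\mathbf u$ gives $\mathrm E|f(\mathbf x)|^r\ge ck^{-p}\sum_j|\alpha_j|^r$.

For $r=2$, the min-max principle yields $\mu_k\ge ck^{-p}$. For $r=1$ and $k\ge8$, use the Varshamov–Gilbert bound to choose at least $2^{k/8}$ sign vectors at pairwise Hamming distance at least $k/8$. After division by $\sqrt{2k}$, they define functions in $\mathbb B$ at pairwise $L_1$ distance at least $ck^{1/2-p}$. Hence $e_k=\Omega(k^{1/2-p})$, and Theorem 7 excludes every $\beta>2p-1$. ∎

### H Proof of Proposition 3

We first record a fact about the hinge loss with $\lambda=1$. We have $F(f)\ge\frac12\|f\|^2+1-\langle f,\mathrm E[y\phi(\mathbf x)]\rangle$, with equality on $\mathbb B$. The right side is minimized at a point of $\mathbb B$, so
$$f^*=\mathrm E[y\phi(\mathbf x)],\qquad\Lambda(f)\ge\tfrac12\|f-f^*\|^2.\tag{3}$$

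Let $u_1,u_2,\dots,w_1,w_2,\dots$ be orthonormal. The input distribution has two parts.

- With probability $q_j=1/(2j(j+1))$, the input is the integer $j\ge1$, and $\phi(j)=u_j$.
- With probability $1/2$, the input is a uniform sign sequence $\xi$, and $\phi(\xi)=\frac12\sum_ii^{-3/2}\xi_iw_i$.

The eigenpairs of $L$ are $(q_j,u_j)$ and $(i^{-3}/8,w_i)$.

*Distance sampling.* If $h\in\mathbb B$ is orthogonal to $u_j$ and $w_j$ for all $j\le k$, then
$$\|h\|_1\le\Big(\sum_{j>k}q_j^2\Big)^{1/2}+k^{-3/2}=O(k^{-3/2}).$$
Proposition 1(i) and Theorem 2(a) give $\Gamma_m^2/m=O(m^{-3})$.

*Two general lower bounds.* Each of the other methods uses a subspace $V'\oplus V''$. Here $V'$ is spanned by some of the $u_j$, and $V''$ lies in the closed span of the $w_i$. Label the integers by $y=1$ and the sequences by $y=\xi_i$, for a fixed index $i$. Then $f^*=\sum_jq_ju_j+\frac14i^{-3/2}w_i$. For an integer $k\ge1$, (3) has two consequences.

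1. If $\Pr(u_j\in V')\le1/2$ for all $j\ge k$, the expected error is at least $\frac14\sum_{j\ge k}q_j^2=\Omega(k^{-3})$.
2. If $\mathrm E\dim V''\le k$, the expected squared projections of $w_1,\dots,w_{2k}$ onto $V''$ sum to at most $k$. Some $i\le2k$ then has $\mathrm E\operatorname{dist}(w_i,V'')^2\ge1/2$. For this labeling, the expected error is $\Omega(k^{-3})$.

*Uniform landmarks.* We have $\Pr(u_j\in V')\le mq_j$. The first bound applies with $k=\lceil\sqrt m\rceil$.

*Eigenfunctions.* If $w_i$ is among the top $m$ eigenfunctions, so is every $u_j$ with $q_j>i^{-3}/8$. There are $\Omega(i^{3/2})$ such indices $j$. Hence $\dim V''=O(m^{2/3})$, and the second bound applies.

*Ridge leverage sampling.* The normalizing constant is $\operatorname{tr}L(L+\alpha I)^{-1}\asymp\alpha^{-1/2}$. The sequences contribute $O(\alpha^{-1/3})$ to it. One draw is therefore a sequence with probability $O(\alpha^{1/6})$, and equals the integer $j$ with probability $O(j^{-2}\alpha^{-1/2})$.

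If $\alpha\ge m^{-6/5}$, the first bound applies with $k=O(\sqrt m\,\alpha^{-1/4})=O(m^{4/5})$. Otherwise, the second applies with $k=O(1+m\alpha^{1/6})=O(m^{4/5})$. In both cases the expected error is $\Omega(m^{-12/5})$. ∎

### I Proof of Proposition 4

The $D$ feature vectors have the same Gram matrix as $(w+u_i)/\sqrt2$, where $w,u_1,\dots,u_D$ are orthonormal. We compute in this realization. The nonzero eigenvalues of $L$ are $(D+1)/(2D)$, with multiplicity one, and $1/(2D)$.

By the Cauchy–Schwarz inequality, each $f\in\mathbb B$ is within $L_1$ distance $(2D)^{-1/2}$ of the constant $\langle f,w\rangle/\sqrt2\in[-1,1]$. Discretizing this constant gives the bound on $e_m$.

By (3), $f^*=(w+D^{-1}\sum_iu_i)/\sqrt2$. Let $f$ have coefficients $\alpha_i$ on a set $I$ of $m$ points, and put $s=\sum_{i\in I}\alpha_i$. Then
$$2\|f-f^*\|^2\ge(1-s)^2+\sum_{i\in I}\Big(\alpha_i-\frac1D\Big)^2\ge(1-s)^2+\frac{(s-m/D)^2}{m}\ge\frac{(1-m/D)^2}{m+1}\ge\frac1{4(m+1)}.$$
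The claim follows from (3). ∎
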